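\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exe}{Example}[section]
\newtheorem{df}{Definition}[section]
\numberwithin{equation}{section}
\renewenvironment{proof}{\noindent\textbf{Proof: }}{\hfill$\square$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ex}{\mathcal{E}}

\title{\bf Gaussian versus Stable Noise in Generalized Ornstein-Uhlenbeck Type Processes: Likelihood Ratios, Optimal Tests and the Role of the Memory Kernel}
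\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this work we determine how well Brownian noise can be told from symmetric $\alpha$-stable noise in a generalized Ornstein-Uhlenbeck (GOU) type process observed at $n$ times with a fixed step. Throughout, the memory kernel $\rho$ equals one at the origin and is locally absolutely continuous, with a derivative of at most polynomial growth. No stationarity, mixing or Markov property is assumed. We prove that, under Gaussian noise, the likelihood ratio is asymptotically the deterministic number $\exp\{-(2-\alpha)\tau_n\}$, where $\tau_n$ depends on the kernel and has order $n/\log n$. This gives the total variation distance and the power envelope, uniformly for $\alpha$ bounded away from zero. One explicit test, which uses the kernel but neither $\alpha$ nor the scale, attains the envelope. For square integrable, positive definite and stable Hill kernels we obtain $\tau_n\sim n/(4\log n)$, the largest possible value. For the kernel solving $\rho''+t^p\rho=0$, with $0<p<2$, we obtain $\tau_n\sim n/((4+2p)\log n)$, so the Airy kernel loses one third of the information. Finally, for square integrable kernels vanishing at infinity, and for the Cosine process when the step is not a multiple of its half-period, a test that does not use the kernel comes arbitrarily close to the envelope at local alternatives.
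\end{abstract}

\section{Introduction}

This paper concerns the noise that drives the processes of Definition \ref{def:gou}. They were proposed by Stein, Lopes and Medino \cite{SLM} as a way of treating the generalized Langevin equation, and they replace the exponential integrand of the Ornstein-Uhlenbeck process by a general memory kernel. Whoever fits such a model has to decide whether its noise is Gaussian or stable with infinite variance, and both data analyses in \cite{SLM} end with this decision. We find how well it can be made, and how the answer depends on the kernel.

\begin{df}\label{def:gou} \emph{GOU Type Process with Stable Noise}

Let $0<\alpha\le 2$, and let $L$ be the L\'evy process with $\E[e^{izL(t)}]=e^{-t|z|^\alpha}$. Given constants $V_0\in\R$ and $\sigma>0$, the \emph{GOU type process} with \emph{memory kernel} $\rho$ is
\begin{equation}\label{eq:gou}
V(t)=V_0\rho(t)+\sigma\int_0^t\rho(t-s)\,dL(s),\qquad t\ge0 .
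\end{equation}
For $\alpha=2$ the noise $L$ is $\sqrt2$ times a standard Brownian motion.
\end{df}

In \cite{SLM} the kernel solves $\rho'(t)=-\int_0^t\rho\,d\mu_t$, $\rho(0)=1$, for a family of signed measures $\mu_t$. We do not use this equation. Our only standing assumption, in force in every statement below, is the following.

\medskip
\noindent\textbf{(A)} \emph{The function $\rho$ is locally absolutely continuous on $[0,\infty)$, $\rho(0)=1$, and $|\rho'(t)|\le A(1+t)^A$ almost everywhere, for some constant $A$.}
\medskip

Fix a step $h>0$. We observe $V_0$ and the vector $(V(h),\dots,V(nh))$, whose law is denoted by $P_{\alpha,n}$, and we test
\begin{equation}\label{eq:hyp}
H_0:\alpha=2\qquad\mbox{against}\qquad H_1:\alpha<2 .
\end{equation}

For independent observations, DuMouchel \cite{DuM73,DuM83} showed that the likelihood theory is regular for $\alpha<2$ and irregular at $\alpha=2$. Nagaev and Shkol'nik \cite{NS} found that the Fisher information for $\alpha$ behaves like $1/(4\delta\log(1/\delta))$ as $\delta=2-\alpha\to0$, and Matsui \cite{Matsui} extended their analysis to skewed laws. Related boundary effects in two-component mixtures are studied in \cite{BMX}. These results rest on a one-dimensional density. The law $P_{\alpha,n}$ is instead an $n$-dimensional stable law which in general has no product structure. Even for $\rho(t)=\cos(at)$, the autoregressive residuals that \cite{SLM} treats as independent are stable integrals over overlapping intervals, and so are dependent for $\alpha<2$. Tests for jumps such as \cite{AJ} allow general dynamics, but they require $h\to0$.

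Our main result, Theorem \ref{thm:main}, produces numbers $\tau_n$, depending only on $\rho$ and $h$, such that
\begin{equation}\label{eq:intro}
\frac{dP_{\alpha,n}}{dP_{2,n}}-e^{-(2-\alpha)\tau_n}\longrightarrow0\ \mbox{ in $P_{2,n}$-probability},\qquad
\frac{c\,n}{\log n}\le\tau_n\le(1+o(1))\frac{n}{4\log n}.
\end{equation}
The convergence is uniform for $\alpha$ bounded away from zero. It follows that the largest power of a test of level $\gamma$ is $1-(1-\gamma)e^{-(2-\alpha)\tau_n}+o(1)$, and we give a test that attains it. The next examples show that the kernel affects the constant in $\tau_n$.

\begin{exe}\label{ex:1} \emph{OU, Quadratic, Cosine and Hill Memory Kernels}

Let $\rho(t)$ be $e^{-at}$, $e^{-at^2}$ or $\cos(at)$, with $a>0$, or let $\rho$ solve a Hill equation with continuous coefficient whose solutions are all bounded. Then $\tau_n\sim n/(4\log n)$, whatever the parameters and the step.
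\end{exe}

\begin{exe}\label{ex:2} \emph{Sturm and Airy Memory Kernels}

Let $p>0$, and let $\rho$ solve
\begin{equation}\label{eq:sturm}
\rho''(t)+t^p\rho(t)=0,\qquad\rho(0)=1,\quad\rho'(0)=0 .
\end{equation}
Then $\tau_n\sim n/((4+2p)\log n)$ for $p<2$, while $\tau_n\sim n/(4\log n)$ for $p>2$. The Airy kernel, $p=1$, gives $n/(6\log n)$. For $p<2$ the kernel oscillates faster and faster while its energy keeps growing. Jumps at nearby times then leave almost orthogonal traces in the sample, and a test has about $n^{1+p/2}$ directions to search instead of $n$.
\end{exe}

Near $\alpha=2$ the sample behaves like a Gaussian vector plus a few jumps, so we need to know which jumps can be seen. This is a problem of detecting a signal from a given family in Gaussian noise. Bounds for general families are given in \cite{ABDL}, and averaged likelihood ratio tests are analyzed in \cite{CW}. Niles-Weed and Zadik \cite{NZ} prove a sharp ``all-or-nothing'' transition for uniform priors on discrete sets under a near-orthogonality condition. For a general kernel we have no such control of the overlaps between signals, since we know only their second moment. We show that this is enough. The threshold is defined by a norm built from Ehrhard's inequality \cite{Ehrhard}. Jumps below it are shown to be invisible by combining H\"older's inequality with a size-biasing argument in the spirit of \cite{LPP}.

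The paper is organized as follows. Section 2 deals with Gaussian noise to which jumps are added. Theorem \ref{thm:norm} describes the detection norm, and Theorem \ref{thm:hidden} gives conditions for jumps to be invisible. Section 3 treats stable noise and proves the main result. In Section 4 we compute $\tau_n$ for Examples \ref{ex:1} and \ref{ex:2}. Section 5 presents a test that does not use the kernel, and Section 6 contains our conclusions.

\section{GOU Type Processes Driven by Gaussian Noise}

In this section we define the test, and we ask which jumps added to a Gaussian noise can be detected. Limits are taken as $n\to\infty$. Constants $c,C>0$ may depend on $\rho$, $h$ and other fixed parameters, but not on $n$. We write $|\cdot|$ for the Euclidean norm, $\tv$ for the total variation distance between laws, $\Phi$ for the standard normal distribution function, and $G$ for a standard Gaussian vector in $\R^n$.

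Set $\rho(t)=0$ for $t<0$. For $s\in(0,nh]$ let $\bm\rho(s)=(\rho(kh-s))_{k=1}^n$, and let $\Lambda=\int_0^{nh}\bm\rho\bm\rho^\top ds$. This matrix is invertible by Lemma \ref{lem:geom} below. Define
\[
\phi(s)=\Lambda^{-1/2}\bm\rho(s),\qquad\ell(s)=|\phi(s)|^2,\qquad u(s)=\frac{\phi(s)}{|\phi(s)|},\qquad m(ds)=\ell(s)\,ds ,
\]
where $u(s)$ is any fixed unit vector if $\ell(s)=0$. The coordinates of $\phi$ form an orthonormal basis of the space $H_n\subset L^2(0,nh)$ spanned by the coordinates of $\bm\rho$. Hence
\begin{equation}\label{eq:iso}
m((0,nh])=n\qquad\mbox{and}\qquad\int\ip{x}{u(s)}^2\,m(ds)=|x|^2,\quad x\in\R^n .
\end{equation}
Observing the sample is the same as observing
\begin{equation}\label{eq:X}
X=(2\Lambda)^{-1/2}\big(V(kh)-V_0\rho(kh)\big)_{k=1}^n=\frac{\sigma}{\sqrt2}\int_0^{nh}\phi(s)\,dL(s).
\end{equation}
For $\alpha=2$ the vector $X$ has the law of $\sigma G$. A jump of the noise at time $s$ shifts $X$ by a multiple of $u(s)$.

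\begin{lema}\label{lem:geom}
The matrix $\Lambda$ is invertible, and there is $q>0$ such that $\ell\le n^q$ for large $n$. For every $Q>0$ there is $Q'$ such that, for large $n$,
\[
\ell(s)\ge n^{-Q}\quad\Longrightarrow\quad m\{s':|u(s')-u(s)|\le1/n\}\ge n^{-Q'} .
\]
\end{lema}

\begin{proof}
Let $M$ be the larger of $1/h$ and the essential supremum of $|\rho'|$ on $[0,nh]$. Take $a\in\R^n$ and an index $k$ with $|a_k|=\max_j|a_j|$. The function $f(s)=\sum_ja_j\rho(jh-s)$ is $nM|a_k|$-Lipschitz on each cell $((j-1)h,jh]$ and vanishes for $s>nh$. Since $\rho(0)=1$, it has a jump of size $|a_k|$ at $kh$. So $|f|\ge|a_k|/4$ on an interval of length $1/(4nM)$ on one side of $kh$, and
\[
a^\top\Lambda a=\int_0^{nh}f^2\,ds\ge\frac{a_k^2}{64\,nM}\ge\frac{|a|^2}{64\,n^2M}.
\]
By (A), $M$ grows at most polynomially. Hence there is $q$ such that $\ell\le n^q$ and $\phi$ is $n^q$-Lipschitz on each cell.

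Now let $\ell(s)\ge n^{-Q}$, and let $s'$ lie in the cell of $s$ with $|s'-s|\le\frac12n^{-q-Q/2-1}$. Then $|\phi(s')-\phi(s)|\le|\phi(s)|/(2n)$. This gives $|u(s')-u(s)|\le1/n$ and $\ell(s')\ge n^{-Q}/4$, and the last claim follows.
\end{proof}

Let $\Ex_y(x)=\exp\{\ip xy-|y|^2/2\}$, the density of the law of $G+y$ with respect to that of $G$. For $n\ge8$ let $\Pi$ be the law of $r\,u(s)$, where $r\sim\mathcal N(0,\log n-1)$ and $s\sim m/n$ are independent.

\begin{df}\label{def:test} \emph{Averaged Likelihood Ratio Test}

Put
\begin{equation}\label{eq:T}
T(x)=\int\Ex_y(x)\,\Pi(dy)=\frac1{n\sqrt{\log n}}\int\exp\Big\{\frac12\Big(1-\frac1{\log n}\Big)\ip{x}{u(s)}^2\Big\}\,m(ds)
\end{equation}
and $C_n=\{x:T(x)\le\log n\}$. The test accepts $H_0$ on the event $\A_n=\{\sqrt n\,X/|X|\in C_n\}$.
\end{df}

The test does not involve $\sigma$. Given the direction $G/|G|$, the variable $T(G)$ is a convex function of $|G|^2$, whose conditional mean is $n$. So $\E[T(\sqrt n\,G/|G|)]\le\E[T(G)]=1$, and Markov's inequality gives
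\begin{equation}\label{eq:level}
P_{2,n}(\A_n^c)\le\frac1{\log n}\qquad\mbox{and}\qquad\prob(G\notin C_n)\le\frac1{\log n}.
\end{equation}

The set $C_n$ is closed, convex and symmetric. It is bounded, by Jensen's inequality and \eqref{eq:iso}. Ehrhard's inequality \cite{Ehrhard} states that, for convex Borel sets $F,F'$ and $0<t<1$,
\[
\Phi^{-1}\big(\prob(G\in tF+(1-t)F')\big)\ge t\,\Phi^{-1}\big(\prob(G\in F)\big)+(1-t)\,\Phi^{-1}\big(\prob(G\in F')\big).
\]
Therefore $\Psi(y)=\Phi^{-1}(\prob(G+y\in C_n))$ is concave. It is also finite and even, and it tends to $-\infty$ at infinity. By \eqref{eq:level}, $\kappa_n=\Psi(0)$ is positive and tends to infinity.

\begin{df}\label{def:norm} \emph{Detection Norm}

Let $\|\cdot\|_n$ be the norm on $\R^n$ with unit ball $\{\Psi\ge0\}=\{y:\prob(G+y\in C_n)\ge1/2\}$, and set
\begin{equation}\label{eq:tau}
\tau_n=\frac12\int_0^{nh}\|\phi(s)\|_n^2\,ds=\frac12\int\|u(s)\|_n^2\,m(ds).
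\end{equation}
\end{df}

Theorem \ref{thm:norm} shows that the statistic $T$ sees a shift $y$ precisely when $\|y\|_n$ exceeds one, and it bounds this norm on both sides.

\begin{thm}\label{thm:norm}
(i) We have $\prob(G+y\in C_n)\ge\Phi((1-\|y\|_n)\kappa_n)$ if $\|y\|_n\le1$, and the reverse inequality if $\|y\|_n\ge1$.

\noindent(ii) Uniformly in $y$, $\|y\|_n\le(1+o(1))\,|y|/\sqrt{2\log n}$.

\noindent(iii) For every $Q>0$ there is $B$ such that the following holds for large $n$ and all $s$ with $\ell(s)\ge n^{-Q}$. If $|x|\le n$ and $|\ip{x}{u(s)}|\ge B\sqrt{\log n}$, then $x\notin C_n$. Moreover, $\|u(s)\|_n\ge1/(2B\sqrt{\log n})$.

\noindent(iv) For large $n$, $c\,n/\log n\le\tau_n\le(1+o(1))\,n/(4\log n)$.
\end{thm}

\begin{proof}
\textit{(i)} On each ray from the origin $\Psi$ is concave, starts at $\kappa_n$, and vanishes where $\|y\|_n=1$.

\noindent\textit{(ii)} Let $v$ be a unit vector, let $r\in\R$, and put $z=r+\ip Gv$. Integrating out the component of $G$ orthogonal to $v$, we get, for every $y'$,
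\begin{equation}\label{eq:cond}
\E\big[\Ex_{y'}(G+rv)\,\big|\,z\big]=e^{z\ip{y'}v-\ip{y'}v^2/2}\le\min\big\{e^{z^2/2},\,e^{|z\ip{y'}v|}\big\}.
\end{equation}
By \eqref{eq:iso}, $\Pi\{y':|z\ip{y'}v|>1\}\le z^2(\log n)/n$. Hence
\[
\E[T(G+rv)\,|\,z]\le3+z^2e^{z^2/2}\,\frac{\log n}n .
\]
Take $r=\sqrt{2\log n}/(1+\varepsilon)$, with $\varepsilon>0$ fixed. The right-hand side is then at most $4$ with probability tending to one. So $\prob(G+rv\in C_n)\to1$ uniformly in $v$, and $\|rv\|_n\le1$ for large $n$.

\noindent\textit{(iii)} Restrict the integral in \eqref{eq:T} to the set given by Lemma \ref{lem:geom}. For $x$ as stated and large $n$,
\[
T(x)\ge n^{-Q'-2}\exp\{(B\sqrt{\log n}-1)^2/4\},
\]
which exceeds $\log n$ if $B$ is large. The vector $x=G+2B\sqrt{\log n}\,u(s)$ satisfies both conditions with probability tending to one. This gives the bound on $\|u(s)\|_n$.

\noindent\textit{(iv)} The upper bound follows from (ii) and \eqref{eq:iso}. The lower bound follows from (iii) with $Q=4$, since $m\{\ell<n^{-4}\}\le hn^{-3}$.
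\end{proof}

The next theorem is the tool for showing that jumps missed by $T$ are missed by every statistic. For a finite measure $\nu$ on $\R^n$, write $|\nu|$ for its mass and $f_\nu=\int\Ex_y\,\nu(dy)$. Let $J_\nu$ be the sum of the points of a Poisson process with intensity $\nu$, independent of $G$.

\begin{thm}\label{thm:hidden}
Let $\nu=\nu_n$ be finite measures on $\{y\in\R^n:|y|\le\log n\}$ such that
\begin{equation}\label{eq:spread}
\int\ip yv^2\,\nu(dy)\le n^{-9/10}\qquad\mbox{for all unit vectors }v .
\end{equation}
Then $\tv(G+J_\nu,G)\to0$ in each of the following cases.

\noindent(a) The measure $\nu$ is symmetric and carried by $\{|y|\le\frac12\sqrt{\log n}\}$, and $|\nu|\le\log^4n$.

\noindent(b) The masses $|\nu|$ are bounded and, for some fixed $\vartheta\in(0,1)$,
\begin{equation}\label{eq:hypb}
\int\prob\big(f_\nu(G+y/\vartheta)>\log^6n\big)\,\nu(dy)\longrightarrow0 .
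\end{equation}
\end{thm}

\begin{proof}
Write $f=f_\nu$ and $\lambda=|\nu|=\E[f(G)]$. We may assume $\lambda>0$. Let $Y_1,Y_2,\dots$ be independent with law $\nu/\lambda$. The law of $G+Y_1$ has density $f/\lambda$ with respect to that of $G$. Adding the terms one at a time gives $\tv(G+Y_1+\dots+Y_k,G)\le k\,\tv(G+Y_1,G)$. Averaging over a Poisson number $k$ of terms, we obtain
\[
\tv(G+J_\nu,G)\le\tfrac12\,\E|f(G)-\lambda| .
\]

\noindent\textit{(a)} By symmetry, the bound $\cosh t-1\le t^2e^{|t|}$ and \eqref{eq:spread},
\[
\mathrm{Var}(f(G))=\iint\big(\cosh\ip y{y'}-1\big)\,\nu(dy)\,\nu(dy')\le n^{1/4-9/10}\log^5n\longrightarrow0 .
\]

\noindent\textit{(b)} For $|y|\le\log n$, let $f_y$ be the part of the integral defining $f$ that comes from the points $y'$ with $|\ip y{y'}|>n^{-1/4}$. Since $\Ex_{y'}(G+y)=\Ex_{y'}(G)\,e^{\ip y{y'}}$, we have
\begin{equation}\label{eq:split}
f(G+y)\le\exp\{n^{-1/4}\}\,f(G)+f_y(G+y).
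\end{equation}
By \eqref{eq:spread} and Chebyshev's inequality, $\E[f_y(G)]\le n^{-2/5}\log^2n$. So $f_y(G)\le n^{-1/4}$ with probability tending to one, uniformly in $y$.

Now $G+y=(1-\vartheta)G+\vartheta(G+y/\vartheta)$, and $f_y$ is log-convex by H\"older's inequality. Therefore
\begin{equation}\label{eq:holder}
f_y(G+y)\le f_y(G)^{1-\vartheta}\,f(G+y/\vartheta)^{\vartheta}\le n^{-(1-\vartheta)/4}\log^6n ,
\end{equation}
except on an event whose probability, integrated against $\nu(dy)$, tends to zero by \eqref{eq:hypb}.

Let $\chi(t)=t/(1+t)$. This function is bounded and increasing, and $\chi(e^at+b)\le\chi(t)+a+b$ for $a,b,t\ge0$. The definition of $\Ex_y$, together with \eqref{eq:split} and \eqref{eq:holder}, gives
\[
\E\big[f(G)\chi(f(G))\big]=\int\E\big[\chi(f(G+y))\big]\,\nu(dy)\le\lambda\,\E\big[\chi(f(G))\big]+o(1).
\]
Since $\E[f(G)]=\lambda$, this says that
\[
\E\Big[\frac{(f(G)-\lambda)^2}{(1+f(G))(1+\lambda)}\Big]=\E\big[(f(G)-\lambda)\big(\chi(f(G))-\chi(\lambda)\big)\big]\le o(1).
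\]
By the Cauchy-Schwarz inequality, $(\E|f(G)-\lambda|)^2$ is at most $(1+\lambda)^2$ times the left-hand side. So it tends to zero.
\end{proof}

\section{GOU Type Processes Driven by Stable Noise}

In this section we prove the main result. For $\alpha<2$ put $\delta=2-\alpha$ and $\beta=\alpha/2$. We use the conditionally Gaussian series representation of symmetric stable integrals (see \cite{ST}, Chapter 3). Let $(w_j,s_j)$ be the points of a Poisson process on $(0,\infty)\times(0,nh]$ with intensity
\begin{equation}\label{eq:intensity}
\frac{\beta}{\Gamma(1-\beta)}\,w^{-1-\beta}\,dw\;\ell(s)^\beta\,ds ,
\end{equation}
and let the $\xi_j$ be independent standard normal variables. For $\sigma=1$,
\begin{equation}\label{eq:series}
X\stackrel d=\sum_j\sqrt{w_j}\,\xi_j\,u(s_j).
\end{equation}
Indeed, both sides have the characteristic function $x\mapsto\exp\{-\int(\ip x{\phi(s)}^2/2)^\beta ds\}$.

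Lemma \ref{lem:reduce} shows that, near $\alpha=2$, the small terms of this series can be replaced by $G$. A measure on pairs $(r,s)$ and its image under $(r,s)\mapsto y=r\,u(s)$ are denoted by the same letter.

\begin{lema}\label{lem:reduce}
Let $\sigma=1$ and $0<\delta=\delta_n\le K(\log n)/n$, with $K$ fixed. There are measures $\nu=\nu_n$ on $\{(r,s):|r|\le\log n,\ \ell(s)\ge n^{-4}\}$, symmetric in $r$, with the following properties.

\noindent(i) $\tv(X,G+J_\nu)\to0$.

\noindent(ii) $|\nu|\le C\log^3n$ and $\nu(dr,ds)\le Cn^{-1}\log^4n\;dr\,m(ds)$. In particular, for large $n$, $\nu$ and all its restrictions satisfy \eqref{eq:spread}.

\noindent(iii) For any measurable functions $R=R_n$ with values in $[\frac12\sqrt{\log n},\infty]$,
\[
\nu\{(r,s):|r|>R(s)\}=\frac\delta2\int R(s)^{-2}\,m(ds)+o(1).
\]
\end{lema}

\begin{proof}
Let $w_*=\log^{-2}n$ and $E=\{\ell\ge n^{-4}\}$. We use three estimates. First, $1/\Gamma(1-\beta)\sim\delta/2$. Second, $\ell^\beta=(1+O(\delta\log n))\,\ell$ on $E$, by Lemma \ref{lem:geom}. Third, $\int_{E^c}(\ell+\ell^\beta)\,ds=O(1/n)$.

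Given the points, the sum of the terms of \eqref{eq:series} with $w_j\le w_*$ is centered Gaussian with covariance $\Sigma=\sum_{w_j\le w_*}w_j\,u(s_j)u(s_j)^\top$. By \eqref{eq:iso},
\[
\E[\Sigma]=\frac{\beta\,w_*^{1-\beta}}{\Gamma(2-\beta)}\int\ell^\beta\,uu^\top ds=I+O\Big(\frac{\log^2n}n\Big)
\]
in operator norm. So $\E[\Sigma]-I\to0$ in the Hilbert-Schmidt norm. Also,
\[
\E\|\Sigma-\E[\Sigma]\|_{HS}^2=\frac{\beta\,w_*^{2-\beta}}{(2-\beta)\Gamma(1-\beta)}\int\ell^\beta ds=O(n\delta w_*)\longrightarrow0 .
\]
Pinsker's inequality gives $\tv(\mathcal N(0,\Sigma),\mathcal N(0,I))\le2\|\Sigma-I\|_{HS}$. The sum considered is independent of the remaining terms, so it can be replaced by $G$ at a cost $o(1)$.

The expected number of points with $w_j>w_*$ and $s_j\notin E$ tends to zero, and we discard them. The other points with $w_j>w_*$ yield a Poisson process of pairs $(\sqrt{w_j}\,\xi_j,s_j)$. Call its intensity $\nu^0$. Its mass is $O(n\delta/w_*)=O(\log^3n)$. Its density with respect to $dr\,m(ds)$ is at most
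\[
C\delta\int_{w_*}^\infty w^{-3/2-\beta}\,dw=O(n^{-1}\log^4n).
\]
If $\frac12\sqrt{\log n}\le R\le\log n$, then
\[
\nu^0\{|r|>R(s)\}=\frac1{\Gamma(1-\beta)}\int_E\E\Big[\min\Big\{\frac{\xi_1^2}{R(s)^2},\frac1{w_*}\Big\}^{\beta}\Big]\ell(s)^\beta ds=\frac\delta2\int R^{-2}\,dm+o(1),
\]
because the expectation is $(1+o(1))R(s)^{-2}$ uniformly and $\delta\int R^{-2}dm\le4K$. In particular, $\nu^0\{|r|>\log n\}\to0$.

Let $\nu$ be the restriction of $\nu^0$ to $\{|r|\le\log n\}$. Then (i) and the two bounds in (ii) hold, and \eqref{eq:iso} bounds the integral in \eqref{eq:spread} by $Cn^{-1}\log^7n$. For (iii), replace $R$ by $\min\{R,\log n\}$. This leaves the left-hand side unchanged and alters the right-hand side by $O(1/\log n)$.
\end{proof}

The main theorem says that, where the test accepts, the stable law is asymptotically a constant multiple of the Gaussian law.

\begin{thm}\label{thm:main}
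Let $\rho$ satisfy (A), and let $h>0$, $\sigma>0$ and $\alpha_0\in(0,2)$. Then
\[
\sup_{\alpha_0\le\alpha\le2}\ \sup_{\B}\ \Big|P_{\alpha,n}(\B\cap\A_n)-e^{-(2-\alpha)\tau_n}P_{2,n}(\B)\Big|\longrightarrow0 ,
\]
where $\B$ runs over the Borel sets of $\R^n$.
\end{thm}

\begin{proof}
We work with $X$, and by scale invariance we take $\sigma=1$. For $\alpha=2$ the claim is \eqref{eq:level}. By passing to subsequences, it is enough to treat a sequence $\alpha_n\in[\alpha_0,2)$ along which $n\delta/\log n$ either is bounded or tends to infinity.

\medskip
\noindent\textbf{Case 1: $n\delta/\log n\le K$.}

Fix $\varepsilon\in(0,1/4)$ and take $\nu$ from Lemma \ref{lem:reduce}. Let $\nu^{(1)}$ be its restriction to $\{|r|\le\frac12\sqrt{\log n}\}$, where $\|y\|_n<1/2$ by Theorem \ref{thm:norm}(ii). Split the rest of $\nu$ into $\nu^{(2)}$, $\nu^{(3)}$ and $\nu^{(4)}$, according as
\[
\|y\|_n\le1-\varepsilon,\qquad1-\varepsilon<\|y\|_n\le1+\varepsilon,\qquad\|y\|_n>1+\varepsilon .
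\]
By Lemma \ref{lem:reduce}(iii), these three measures have bounded mass. The same statement with $R=t/\|u\|_n$ gives $\nu\{\|y\|_n>t\}=\delta\tau_n/t^2+o(1)$ for $t=1\pm\varepsilon$. Since $\delta\tau_n\le K$ for large $n$,
\begin{equation}\label{eq:masses}
|\nu^{(3)}|\le5K\varepsilon+o(1)\qquad\mbox{and}\qquad\big||\nu^{(4)}|-\delta\tau_n\big|\le2K\varepsilon+o(1).
\end{equation}

\emph{The jumps below the threshold are invisible.} Theorem \ref{thm:hidden}(a) applies to $\nu^{(1)}$. By Theorem \ref{thm:norm}(iii) with $Q=4$, the measure $\nu^{(2)}$ is carried by $\{|r|\le2B\sqrt{\log n}\}$. There $\Pi$ has density at least $c/(n\sqrt{\log n})$ with respect to $dr\,m(ds)$. So Lemma \ref{lem:reduce}(ii) gives $\nu^{(2)}\le(\log^5n)\,\Pi$, and hence $f_{\nu^{(2)}}\le(\log^5n)\,T$. With $\vartheta=1-\varepsilon/2$, the points of $\nu^{(2)}$ satisfy $\|y/\vartheta\|_n\le1-\varepsilon/2$. By Theorem \ref{thm:norm}(i), the probability in \eqref{eq:hypb} is then at most $\Phi(-\varepsilon\kappa_n/2)\to0$. Thus Theorem \ref{thm:hidden}(b) applies to $\nu^{(2)}$. Writing $J=J_{\nu^{(4)}}$, we conclude that
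\begin{equation}\label{eq:reduced}
\tv(X,G+J)\le5K\varepsilon+o(1).
\end{equation}

\emph{The jumps above the threshold are detected.} Let $N$ be the number of points in $J$. It is bounded in probability. We claim that
\begin{equation}\label{eq:claim}
\prob\big(N\ge1,\ \sqrt n\,(G+J)/|G+J|\in C_n\big)\longrightarrow0 .
\end{equation}

For $y\ne0$ let $y^*$ be the shortest vector with $\ip{y^*}y=\|y\|_n$ and $\ip{y^*}{\cdot}\le\|\cdot\|_n$. By Theorem \ref{thm:norm}(ii), $|y^*|\le1$ for large $n$. By \eqref{eq:spread}, the expected number of ordered pairs of distinct points $(y,y')$ with $|\ip{y^*}{y'}|>n^{-1/4}$ is $O(n^{-2/5})$. So, outside an event of probability $o(1)$, if $N\ge1$ and $y$ is one of the points, then
\[
\|J\|_n\ge\ip{y^*}J\ge1+\varepsilon-Nn^{-1/4}\ge1+\tfrac34\varepsilon .
\]

It remains to allow for the normalization in \eqref{eq:claim}. Since $|J|\le N\log n$, we have $|G+J|^2=n+O_{\prob}(\sqrt n)$. Fix $K'>0$ and put $\lambda=(1+K'/\sqrt n)^{-1}$. If $|G+J|^2\le n/\lambda$ and $\sqrt n\,(G+J)/|G+J|\in C_n$, then $\sqrt\lambda\,(G+J)\in C_n$ by convexity. The density of the law of $\sqrt\lambda\,G$ with respect to that of $G$ has second moment $(1-(1-\lambda)^2)^{-n/2}$, which is bounded. When $\|J\|_n\ge1+\frac34\varepsilon$ and $n$ is large, the Cauchy-Schwarz inequality and Theorem \ref{thm:norm}(i) give
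\[
\prob\big(\sqrt\lambda\,(G+J)\in C_n\,\big|\,J\big)\le C\,\prob\big(G+\sqrt\lambda\,J\in C_n\,\big|\,J\big)^{1/2}\le C\,\Phi(-\varepsilon\kappa_n/2)^{1/2}.
\]
Letting $n\to\infty$ and then $K'\to\infty$ proves \eqref{eq:claim}.

On $\{N=0\}$ we have $J=0$. Thus \eqref{eq:reduced} and \eqref{eq:claim} give, uniformly in $\B$,
\[
\big|P_{\alpha,n}(\B\cap\A_n)-\exp\{-|\nu^{(4)}|\}\,P_{2,n}(\B\cap\A_n)\big|\le5K\varepsilon+o(1).
\]
We conclude by \eqref{eq:level} and \eqref{eq:masses}, letting $\varepsilon\to0$.

\medskip
\noindent\textbf{Case 2: $n\delta/\log n\to\infty$.}

Here $\delta\tau_n\to\infty$ by Theorem \ref{thm:norm}(iv), so we must show that $P_{\alpha,n}(\A_n)\to0$. Order the points in \eqref{eq:series} so that $w_1>w_2>\cdots$. Since \eqref{eq:intensity} is a product measure, $s_1$ has density proportional to $\ell^\beta$, and $w_j/w_1=(t_1/t_j)^{1/\beta}$ for the arrival times $t_j$ of a unit rate Poisson process.

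We have $\int\ell^\beta ds\ge n^{1-q}$. With $Q=2(q+1)/\alpha_0$, it follows that $\prob(\ell(s_1)<n^{-Q})\le h/n$. Next,
\[
\E\Big[\frac{|X|^2}{w_1}\Big]=\E\Big[\sum_j\frac{w_j}{w_1}\Big]=1+\E\Big[t_1^{1/\beta}\int_{t_1}^\infty t^{-1/\beta}dt\Big]=\frac1{1-\beta}=\frac2\delta .
\]
Given the points, $\ip X{u(s_1)}$ is centered normal with variance at least $w_1$. So for $\varepsilon>0$, with probability at least $1-2\varepsilon$, both $|X|^2\le2w_1/(\varepsilon\delta)$ and $\ip X{u(s_1)}^2\ge\varepsilon^2w_1$ hold. Then $x=\sqrt n\,X/|X|$ satisfies $\ip x{u(s_1)}^2\ge\varepsilon^3n\delta/2$, which exceeds $B^2\log n$ for large $n$. By Theorem \ref{thm:norm}(iii), $P_{\alpha,n}(\A_n)\le2\varepsilon+o(1)$.
\end{proof}

\begin{cor}\label{cor:main}
Under the hypotheses of Theorem \ref{thm:main}, the following hold uniformly for $\alpha\in[\alpha_0,2]$.

\noindent(i) $dP_{\alpha,n}/dP_{2,n}-e^{-(2-\alpha)\tau_n}\to0$ in $P_{2,n}$-probability.

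\noindent(ii) $\tv(P_{\alpha,n},P_{2,n})=1-e^{-(2-\alpha)\tau_n}+o(1)$.

\noindent(iii) For $\gamma\in(0,1)$, the largest power against $P_{\alpha,n}$ of a test of level $\gamma$ under $P_{2,n}$ is
\[
1-(1-\gamma)\,e^{-(2-\alpha)\tau_n}+o(1).
\]
Up to $o(1)$, it is attained by the test that rejects on $\A_n^c$, and rejects with probability $\gamma-1/\log n$ on $\A_n$. This test depends on neither $\alpha$ nor $\sigma$.
\end{cor}

\begin{proof}
The law $P_{\alpha,n}$ is a nondegenerate stable law, so it has a density $Z$ with respect to $P_{2,n}$. Theorem \ref{thm:main} says that $Z\,\mathbb I_{\A_n}-e^{-(2-\alpha)\tau_n}\to0$ in $L^1(P_{2,n})$. With \eqref{eq:level} this gives (i). Statement (ii) follows because the distance equals $1-\int\min\{1,Z\}\,dP_{2,n}$. For a test $\varphi$ of level $\gamma$,
\[
\int(1-\varphi)\,dP_{\alpha,n}\ge\int_{\A_n}(1-\varphi)Z\,dP_{2,n}\ge(1-\gamma)\,e^{-(2-\alpha)\tau_n}-o(1).
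\]
The test described has level $\gamma$ by \eqref{eq:level}. Its probability of acceptance is $(1-\gamma)P_{\alpha,n}(\A_n)+o(1)$, which matches this bound.
\end{proof}

In particular, for $\alpha_n\ge\alpha_0$, the hypotheses \eqref{eq:hyp} can be separated with both errors tending to zero if, and only if, $n(2-\alpha_n)/\log n\to\infty$.

\section{Examples}

This section computes the constant in $\tau_n$. Proposition \ref{prop:crit} relates it to the time scale $n^{-b}$ on which the trace of a jump changes direction. We then apply it to Examples \ref{ex:1} and \ref{ex:2}.

\begin{prop}\label{prop:crit}
Let $b\ge0$. Suppose that, for every $\eta>0$ and all large $n$, there are an orthonormal basis $\bm e=(e_1,\dots,e_n)$ of $H_n$ and a function $\tilde\phi:(0,nh]\to\R^n$ with $\int|\bm e-\tilde\phi|^2ds\le\eta n$. Suppose also that the following hold, with constants that may depend on $\eta$.

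\noindent(a) The interval $(0,nh]$ is a union of $O(n)$ intervals, on each of which $\tilde\phi$ is Lipschitz with constant $O(n^b)$.

\noindent(b) If $b>0$, then $|\tilde\phi(s)|=O(1)$ and $|\ip{\tilde\phi(s)}{\tilde\phi(s')}|\le o(1)+C(n^b|s-s'|)^{-1/2}$, uniformly in $s\neq s'$.

\noindent Then $\tau_n\sim n/(4(1+b)\log n)$.
\end{prop}

\begin{proof}
The vectors $\bm e$ and $\phi$ differ by a constant orthogonal matrix, so we may assume $\bm e=\phi$. Fix $0<\varepsilon<1/(10(1+b))$, take $\eta=\varepsilon^3$, and set
\[
S=\{s:\ell(s)\ge\varepsilon,\ |\phi(s)-\tilde\phi(s)|\le\varepsilon|\phi(s)|\},\qquad r_n=\sqrt{2(1+b)\log n}.
\]
Then $m(S^c)\le(h+1)\varepsilon n$. We must show that $\tau_n\sim n/(2r_n^2)$.

\emph{Lower bound.} By (a), $S$ splits into $O(n^{1+b})$ pieces on each of which the values of $\tilde\phi$ differ by at most $\varepsilon^2$. For $s,s'$ in one piece, $|\phi(s)-\phi(s')|\le3\varepsilon\max\{|\phi(s)|,|\phi(s')|\}$, so $|u(s)-u(s')|\le6\varepsilon$. The pieces of $m$-measure less than $n^{-b}/\log n$ have total measure $o(n)$.

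Let $s$ belong to any other piece, and let $\bar u$ be the $m$-average of $u$ over that piece. Then $|\bar u|\le1$ and $\ip{\bar u}{u(s)}\ge1-6\varepsilon$. By Jensen's inequality,
\[
T(x)\ge n^{-1-b}(\log n)^{-3/2}\exp\Big\{\frac12\Big(1-\frac1{\log n}\Big)\ip x{\bar u}^2\Big\}.
\]
For $x=G+r_nu(s)/(1-7\varepsilon)$ this exceeds $\log n$ with probability tending to one, uniformly in $s$. Hence $\|u(s)\|_n\ge(1-7\varepsilon)/r_n$, and
\[
\tau_n\ge(1-7\varepsilon)^2\big(1-(h+1)\varepsilon-o(1)\big)\frac n{2r_n^2}.
\]

\emph{Upper bound.} For $b=0$ this is Theorem \ref{thm:norm}(iv), so let $b>0$. Take $\delta=(\log n)/n$ and $\nu$ from Lemma \ref{lem:reduce}. Let $\nu'$ be its restriction to
\[
\{(r,s):s\in S,\ \tfrac12\sqrt{\log n}<|r|\le(1-\varepsilon)r_n\}.
\]
Its mass is bounded. We check \eqref{eq:hypb} for $\nu'$, with $\vartheta=1-\varepsilon/2$.

For $s,s'\in S$ we have $|\ip{u(s)}{u(s')}|\le3\varepsilon+|\ip{\tilde\phi(s)}{\tilde\phi(s')}|/\varepsilon$. By (b), the left-hand side can exceed $4\varepsilon$ only if $|s-s'|=O(n^{-b})$. Also by (b), $\ell$ is bounded on $S$.

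Fix a point $(r,s)$ of the set carrying $\nu'$, and put $v=u(s)$ and $z=r/\vartheta+\ip Gv$. With probability tending to one, uniformly in the point, $|z|\le(1-\varepsilon/3)r_n$. On this event we bound $\E[f_{\nu'}(G+rv/\vartheta)\,|\,z]$ by \eqref{eq:cond}, sorting the points $y'=r'u(s')$ into three classes.
\begin{itemize}
\item Those with $|z\ip{y'}v|\le1$ contribute at most $3|\nu'|$.
\item Those with $|z\ip{y'}v|>1$ and $|\ip{u(s')}v|\le4\varepsilon$ have mass at most $z^2n^{-9/10}$, by \eqref{eq:spread}. For them \eqref{eq:cond} is at most $\exp\{4\varepsilon r_n^2\}\le n^{4/5}$. They contribute $o(1)$.
\item Those with $|\ip{u(s')}v|>4\varepsilon$ have mass $O(n^{-1-b}\log^5n)$, by Lemma \ref{lem:reduce}(ii). For them \eqref{eq:cond} is at most $e^{z^2/2}\le n^{(1-\varepsilon/3)(1+b)}$. They contribute $o(1)$.
\end{itemize}
Markov's inequality now gives \eqref{eq:hypb}.

By Theorem \ref{thm:hidden}, both $\nu'$ and the restriction of $\nu$ to $\{|r|\le\frac12\sqrt{\log n}\}$ can be removed from $G+J_\nu$ at a cost $o(1)$. If $\nu''$ is what remains, then $\tv(X,G)\le1-e^{-|\nu''|}+o(1)$. Comparing with Corollary \ref{cor:main}(ii) and using Lemma \ref{lem:reduce}(iii), we get
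\[
\frac{\log n}n\,\tau_n\le|\nu''|+o(1)\le\frac1{4(1+b)(1-\varepsilon)^2}+2(h+1)\varepsilon+o(1).
\]
Let $\varepsilon\to0$ in both bounds.
\end{proof}

Theorem \ref{thm:quarter} covers the kernels that a causal discrete filter can make square integrable.

\begin{thm}\label{thm:quarter}
Let $\rho$ satisfy (A). Suppose there are real numbers $c_0=1,c_1,c_2,\dots$ such that
\begin{equation}\label{eq:filter}
\sum_{j\ge0}c_j\,\rho(\cdot-jh)\in L^2(0,\infty),
\end{equation}
where the sum is finite at each point. Then $\tau_n\sim n/(4\log n)$. Condition \eqref{eq:filter} holds whenever $\rho(t)=\rho_0(t)+\int e^{i\omega t}\mu(d\omega)$ for $t\ge0$, with $\rho_0\in L^2(0,\infty)$ and $\mu$ a finite complex measure on $\R$.
\end{thm}

\begin{proof}
Let $\mathcal S_k\subset L^2(0,kh)$ be the affine space of the functions $\rho+\sum_{j=1}^{k-1}a_j\rho(\cdot-jh)$. Let $g_k$ be its element of least norm, extended by zero. The Gram-Schmidt basis of $H_n$ is $e_k(s)=g_k(kh-s)/\|g_k\|_2$.

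For $l>k$, the restriction of $g_l$ to $(0,kh)$ lies in $\mathcal S_k$. Hence $g_l-g_k$ is orthogonal to $g_k$, and
\[
\|g_l\|_2^2=\|g_k\|_2^2+\|g_l-g_k\|_2^2 .
\]
By \eqref{eq:filter} these norms are bounded. So $g_k$ converges in $L^2$ to some $g\ne0$. Choose a compactly supported Lipschitz function $\tilde g$ on $\R$ whose squared $L^2$ distance to $g/\|g\|_2$ is at most $\eta/2$. Put $\tilde\phi(s)=(\tilde g(kh-s))_{k=1}^n$. Then $\int|\bm e-\tilde\phi|^2ds\le\eta n$ for large $n$. Only a bounded number of coordinates of $\tilde\phi$ are nonzero near any $s$, so its Lipschitz constant is $O(1)$. Proposition \ref{prop:crit} applies with $b=0$.

For the second statement, consider the analytic function $\bm R(z)=\sum_{k\ge0}\rho(kh+\cdot)\,z^k$ on the unit disc, with values in the complex space $L^2(0,h)$. We claim that the means of $\|\bm R\|^{1/2}$ over the circles $|z|=r<1$ are bounded. For the contribution of $\rho_0$ this follows from Parseval's identity. The contribution of $\mu$ is
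\[
\bm R_\mu(z)=\int\frac{e^{i\omega\,\cdot}}{1-ze^{i\omega h}}\,\mu(d\omega).
\]
Smirnov's theorem (see \cite{CMR}, Chapter 2) states that, for a complex measure $\lambda$ on the unit circle, the circular means of $|\int(1-z\zeta)^{-1}\lambda(d\zeta)|^{1/2}$ are at most an absolute constant times $\|\lambda\|^{1/2}$.

Let $\xi$ be a standard complex Gaussian vector in a finite-dimensional subspace of $L^2(0,h)$. Apply Smirnov's theorem to $\ip{\bm R_\mu(z)}\xi$. Here $\|\lambda\|\le\int|\ip{e^{i\omega\,\cdot}}\xi|\,|\mu|(d\omega)$, whose expectation is at most $\sqrt h\,\|\mu\|$. Moreover, $\E|\ip f\xi|^{1/2}$ is a fixed multiple of the square root of the norm of the projection of $f$ on the subspace. Taking expectations and letting the subspace increase to $L^2(0,h)$ proves the claim.

The subharmonic function $\|\bm R\|^{1/2}$ therefore has a positive harmonic majorant $\mathrm{Re}\,F$, with $F$ analytic. Put $\sum_jc_jz^j=F(0)^2/F(z)^2$, so that $c_0=1$. The product of this function with $\bm R$ is bounded, so its Taylor coefficients are square summable. The $k$-th coefficient is $\sum_jc_j\rho(kh+\cdot-jh)$ on $(0,h)$. This gives \eqref{eq:filter} after replacing each $c_j$ by its real part.
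\end{proof}

\begin{exe} \emph{The Kernels of Example \ref{ex:1}}

The kernels $e^{-at}$ and $e^{-at^2}$ are square integrable. The kernel $\cos(at)$ is the Fourier transform of a finite measure. By Bochner's theorem, so is every kernel satisfying (A) whose even extension is positive definite.

Now let $\rho''+f\rho=0$, where $f$ is continuous and periodic and all solutions are bounded. By Floquet's theorem \cite{MW}, $\rho$ is a linear combination of two functions $e^{i\omega t}p(t)$, with $\omega$ real and $p$ periodic and of class $C^2$. The Fourier series of $p$ converges absolutely, and $\rho'$ is bounded. In all these cases Theorem \ref{thm:quarter} gives $\tau_n\sim n/(4\log n)$.
\end{exe}

The next theorem settles Example \ref{ex:2}.

\begin{thm}\label{thm:sturm}
Let $\rho$ solve \eqref{eq:sturm}. Then (A) holds and, for every $h>0$,
\[
\tau_n\sim\frac n{(4+2p)\log n}\quad\mbox{if }0<p<2,\qquad\qquad\tau_n\sim\frac n{4\log n}\quad\mbox{if }p>2 .
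\]
\end{thm}

\begin{proof}
Put $b=p/2$. The kernel is a multiple of $\sqrt t\,J_{-1/(p+2)}(t^{1+b}/(1+b))$. The asymptotics of Bessel functions (\cite{Watson}, Chapter VII) give, as $t\to\infty$,
\begin{equation}\label{eq:wkb}
\rho(t)=t^{-b/2}\big(c_*\cos\psi(t)+o(1)\big),\qquad\rho'(t)=O(t^{b/2}),\qquad\psi(t)=\frac{t^{1+b}}{1+b}+\psi_0 ,
\end{equation}
with $c_*\ne0$. So (A) holds. If $p>2$, then $\rho\in L^2(0,\infty)$ and Theorem \ref{thm:quarter} applies. From now on $0<b<1$, and we verify the hypotheses of Proposition \ref{prop:crit}.

\emph{The Gram matrix.} By \eqref{eq:wkb}, $\Lambda_{kk}=\int_0^{kh}\rho^2dt\asymp k^{1-b}$. For $j<k\le n$ put $d=(k-j)h$ and
\[
W(t)=\rho'(t)\rho(t+d)-\rho(t)\rho'(t+d),\qquad\Delta(t)=(t+d)^p-t^p .
\]
Equation \eqref{eq:sturm} gives $W'(t)=\Delta(t)\rho(t)\rho(t+d)$, so $\Lambda_{jk}=\int_0^{jh}W'/\Delta\,dt$. The function $\Delta$ is monotone, and $\Delta(t)\asymp d(t+d)^{2b-1}$. By the second mean value theorem, the integral of $W'/\Delta$ over an interval is at most $4\sup|W|\sup(1/\Delta)$ in modulus.

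For $t\le d$ we have $|W|\le Cd^{b/2}$ and $1/\Delta\le Cd^{-2b}$. For $d\le t\le jh$ we have $|W|\le C$ and $1/\Delta\le C(d^{-2b}+n^{1-2b}/d)$. Therefore
\[
|\Lambda_{jk}|\le C\big(d^{-3b/2}+n^{1-2b}/d\big),\qquad\mbox{and so}\qquad\max_k\sum_{j\ne k}|\Lambda_{jk}|=o(n^{1-b}).
\]

Fix $\theta\in(0,1)$. By the last bound, the Gram matrix $N$ of the functions $a_k=\Lambda_{kk}^{-1/2}\rho(kh-\cdot)$, $\theta n\le k\le n$, is $I+o(1)$ in operator norm. The functions $e_k=\sum_j(N^{-1/2})_{kj}\,a_j$ are thus orthonormal, with $\max_k\|e_k-a_k\|_2\to0$. Complete them, using the indices $k<\theta n$, to an orthonormal basis $\bm e$ of $H_n$.

\emph{The approximation.} Define
\[
\tilde\phi_k(s)=c_*\,\Lambda_{kk}^{-1/2}(kh-s)^{-b/2}\cos\psi(kh-s)\quad\mbox{if }kh-s\ge\theta nh,
\]
and $\tilde\phi_k(s)=0$ otherwise. Then $\tilde\phi_k=0$ for $k<\theta n$. For $k\ge\theta n$, \eqref{eq:wkb} gives $\|a_k-\tilde\phi_k\|_2^2\le C(\theta n/k)^{1-b}+o(1)$, with $C$ independent of $\theta$. Summing over $k$,
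\[
\int|\bm e-\tilde\phi|^2ds\le\big(\theta+C\theta^{1-b}+o(1)\big)\,n ,
\]
which is at most $\eta n$ for small $\theta$ and large $n$. From here on, constants may depend on $\theta$. Each $\tilde\phi_k$ is $O(n^{-1/2})$ and, away from one cut-off point, has derivative $O(n^{b-1/2})$. This proves (a) and the first part of (b).

\emph{The overlaps.} Let $s\ne s'$. The inner product $\ip{\tilde\phi(s)}{\tilde\phi(s')}$ is the sum of two expressions of the form
\[
\sum_k\omega_k\cos F_\pm(k),\qquad F_\pm(x)=\psi(xh-s)\pm\psi(xh-s').
\]
Here $k$ runs over an interval on which $kh-s$ and $kh-s'$ lie in $[\theta nh,nh]$, and the weights $\omega_k$ are positive, decreasing and $O(1/n)$. On this interval,
\[
|F_+''|\asymp n^{b-1}\qquad\mbox{and}\qquad|F_-''|\asymp|s-s'|\,n^{b-2}.
\]
Van der Corput's second derivative test (\cite{GK}, Theorem 2.2) states that $|\sum_ke^{iF(k)}|\le C(n\lambda^{1/2}+\lambda^{-1/2})$ over any interval of length at most $n$ on which $|F''|\asymp\lambda$. Summation by parts now gives
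\[
|\ip{\tilde\phi(s)}{\tilde\phi(s')}|\le C\big(n^{(b-1)/2}+(n^b|s-s'|)^{-1/2}\big).
\]
This completes (b). Finally, $4(1+b)=4+2p$.
\end{proof}

\section{Testing with an Unknown Kernel}

The test of Definition \ref{def:test} uses $\rho$, which is unknown in applications. In this section we show that, for two classes of kernels, a test that ignores $\rho$ comes arbitrarily close to the same local power. It applies the classical Mahalanobis outlier statistic (see \cite{Wilks}) to windows of consecutive observations. For a window length $D\ge3$, let
\[
\bm V_k=\big(V((k-j)h)\big)_{j=0}^{D-1},\qquad M_{n,D}=\max_{D\le k\le n}\bm V_k^\top\Big(\frac1n\sum_{l=D}^n\bm V_l\bm V_l^\top\Big)^{-1}\bm V_k .
\]
We reject $H_0$ on the event $\mathcal R_{n,D}=\{M_{n,D}>2(1+1/D)\log n\}$.

\begin{thm}\label{thm:adapt}
Let $\rho$ satisfy (A). Suppose that either $\rho\in L^2(0,\infty)$ and $\rho(t)\to0$ as $t\to\infty$, or $\rho(t)=\cos(at)$ with $\sin(ah)\ne0$. Then $P_{2,n}(\mathcal R_{n,D})\to0$ for every $D\ge3$. For every $K>0$ and $\alpha_n=2-K(\log n)/n$,
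\[
\lim_{D\to\infty}\ \liminf_{n\to\infty}P_{\alpha_n,n}(\mathcal R_{n,D})=1-e^{-K/4}.
\]
No sequence of tests with size tending to zero has a larger limiting power, even if it uses $\rho$ and $\sigma$.
\end{thm}

\begin{proof}
The last statement follows from Corollary \ref{cor:main}(ii) and Theorem \ref{thm:norm}(iv). For the rest we take $\sigma=1$, by scale invariance.

In the first case put $\tilde\rho=\rho$ and $D'=D$. In the second case put $D'=D-2$ and
\[
\tilde\rho(t)=\rho(t)-2\cos(ah)\rho(t-h)+\rho(t-2h),
\]
which vanishes for $t\ge2h$. Let $\hat\rho_i$ be the normalized residual of $\tilde\rho$ after projection, in $L^2(0,\infty)$, on $\tilde\rho(\cdot-h),\dots,\tilde\rho(\cdot-ih)$. Before normalization, these residuals converge as $i\to\infty$ and agree with $\rho$ on $(0,h)$. So $\hat\rho_i$ converges in $L^2$.

The functions $\hat\rho_{D'-1-j}(\cdot-jh)$, $0\le j<D'$, form an orthonormal basis $\bm g$ of the span of the functions $\tilde\rho(\cdot-jh)$, $0\le j<D'$. Since $\sup_i\int_x^\infty\hat\rho_i^2\,dt\to0$ as $x\to\infty$,
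\begin{equation}\label{eq:local}
\frac1D\int_0^{Dh}|\bm g(t)|^2dt\longrightarrow1\qquad\mbox{as }D\to\infty .
\end{equation}
For $D\le k\le n$, the coordinates of $\bm g(kh-\cdot)$, restricted to $(0,nh]$, lie in $H_n$. So $\bm g(kh-s)=O_k\phi(s)$ for a $D'\times n$ matrix $O_k$ with $O_kO_k^\top\le I$. A linear map that does not depend on $k$ sends $\bm V_k$ to
\[
Y_k=\frac1{\sqrt2}\Big(V_0\,\bm g(kh)+\int_0^{kh}\bm g(kh-s)\,dL(s)\Big)=\frac{V_0}{\sqrt2}\,\bm g(kh)+O_kX .
\]

\emph{Size.} Let $\alpha=2$. Then $Y_k$ is Gaussian, with mean tending to zero and covariance at most $I$. Extending the integral to $(-\infty,kh]$ shows that $Y_k$ differs, by a term tending to zero in $L^2$, from a stationary ergodic sequence with covariance $I$. The ergodic theorem and a union bound give
\begin{equation}\label{eq:null}
\frac1n\sum_kY_kY_k^\top\stackrel{\prob}\longrightarrow I\qquad\mbox{and}\qquad\max_k|Y_k|^2\le(2+o_{\prob}(1))\log n .
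\end{equation}
The statistic $M_{n,D}$ is unchanged when one invertible matrix is applied to all the $\bm V_k$. In the first case the map $\bm V_k\mapsto Y_k$ is invertible, so \eqref{eq:null} proves that the size tends to zero.

In the second case the map $\bm V_k\mapsto(Y_k,U_k)$ is invertible, where $U_k=n^{-1/2}(V(kh),V((k-1)h))$. We argue as for autoregressions with unit roots \cite{ChanWei}. Write $V(kh)=\mathrm{Re}(e^{ikah}\zeta_k)$, with $\zeta_k=V_0+\int_0^{kh}e^{-ias}dL(s)$. The process $n^{-1/2}\zeta_{\lfloor nt\rfloor}$, $t\in[0,1]$, converges weakly to a nondegenerate planar Brownian motion $\zeta$. In particular, $\max_k|U_k|=O_{\prob}(1)$.

Cut $\{D,\dots,n\}$ into a large fixed number of blocks of nearly equal length. On each block $n^{-1/2}\zeta_k$ is nearly constant. The block averages of $e^{2ikah}$ tend to zero because $\sin(ah)\ne0$. Those of $e^{ikah}Y_k$ tend to zero because the $Y_k$ are centered and finitely dependent. Hence $\frac1n\sum_kY_kU_k^\top\to0$ in probability, and
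\[
\frac1n\sum_kU_kU_k^\top\stackrel d\longrightarrow\frac12\int_0^1|\zeta(t)|^2dt\begin{pmatrix}1&\cos(ah)\\ \cos(ah)&1\end{pmatrix}.
\]
This limit is almost surely invertible. So $M_{n,D}\le(1+o_{\prob}(1))\max_k|Y_k|^2+O_{\prob}(1)$, and we conclude by \eqref{eq:null}.

\emph{Power.} Let $\alpha=\alpha_n$. By Lemma \ref{lem:reduce} we may replace $X$ by $G+J_\nu$. Symmetry and \eqref{eq:spread} give $\E|O_kJ_\nu|^2\le Dn^{-9/10}$. So the first relation in \eqref{eq:null} still holds, and $\E|Y_k|^2$ is bounded. For a positive definite matrix $\Gamma$ we have $x^\top\Gamma^{-1}x=\sup_c\ip cx^2/(c^\top\Gamma c)$. Restricting the supremum to the linear functionals of $Y_k$, we get
\[
M_{n,D}\ge(1-o_{\prob}(1))\max_k|Y_k|^2 .
\]

Let $\ell_D(s)=\max_{D\le k\le n}|\bm g(kh-s)|^2$, attained at $k(s)$. Then $\ell_D\le\ell$. A point $(r,s)$ adds to $Y_{k(s)}$ a vector of squared length $r^2\ell_D(s)/\ell(s)$. Let $\mathcal D$ be the set of pairs for which this exceeds $2(1+2/D)\log n$. By Lemma \ref{lem:reduce}(iii),
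\[
\nu(\mathcal D)=\frac K{4(1+2/D)}\cdot\frac1n\int_0^{nh}\ell_D(s)\,ds+o(1).
\]
By the Mecke formula \cite{LP}, the expected number of points in $\mathcal D$ with $|Y_{k(s)}|^2\le(2+3/D)\log n$ is at most $\nu(\mathcal D)\max_k\prob(|Y_k|\ge c\sqrt{\log n})$, which tends to zero. So the power is at least $1-e^{-\nu(\mathcal D)}-o(1)$.

Finally, for each $s$ at most $D$ indices $k$ satisfy $0\le kh-s<Dh$. Therefore
\[
\int_0^{nh}\ell_D(s)\,ds\ge\frac{n-D+1}D\int_0^{Dh}|\bm g(t)|^2dt ,
\]
and \eqref{eq:local} completes the proof.
\end{proof}

\section{Conclusions}

In this work we solved, to first order, the problem of deciding between Gaussian and symmetric stable noise in a GOU type process sampled with a fixed step, for every kernel satisfying (A). Sections 2 and 3 showed that, near $\alpha=2$, each jump of the noise is either seen or completely hidden, according to the size of its trace in one norm. When no jump is seen, the sample is asymptotically Gaussian. This gives the likelihood ratio, the power envelope and an optimal test.

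The separation rate $(\log n)/n$ is common to all these kernels, but Section 4 showed that the constant is not. The OU, quadratic, Cosine and stable Hill kernels reach the largest value $\tau_n\sim n/(4\log n)$, whereas the Airy kernel gives $n/(6\log n)$. Section 5 showed that, for the two classes of kernels treated there, the optimal local power can be approached without knowing the kernel.

Some cases remain open. We have not treated exponentially growing kernels, such as Hill kernels in parametric resonance, or skewed stable noise. For $p=2$ in \eqref{eq:sturm}, Theorem \ref{thm:main} applies, but we have not computed the constant. Our error terms come without rates, so the formulas should be checked by simulation before they are used for moderate sample sizes.

\begin{thebibliography}{99}

\bibitem{ABDL} L. Addario-Berry, N. Broutin, L. Devroye and G. Lugosi (2010). On combinatorial testing problems. \emph{Ann. Statist.} \textbf{38}, 3063--3092.

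\bibitem{AJ} Y. A\"{\i}t-Sahalia and J. Jacod (2009). Testing for jumps in a discretely observed process. \emph{Ann. Statist.} \textbf{37}, 184--222.

\bibitem{BMX} H. Battey, P. McCullagh and D. Xiang (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.

\bibitem{CW} H.P. Chan and G. Walther (2013). Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica} \textbf{23}, 409--428.

\bibitem{ChanWei} N.H. Chan and C.Z. Wei (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.} \textbf{16}, 367--401.

\bibitem{CMR} J.A. Cima, A.L. Matheson and W.T. Ross (2006). \emph{The Cauchy Transform}. American Mathematical Society, Providence.

\bibitem{DuM73} W.H. DuMouchel (1973). On the asymptotic normality of the maximum-likelihood estimate when sampling from a stable distribution. \emph{Ann. Statist.} \textbf{1}, 948--957.

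\bibitem{DuM83} W.H. DuMouchel (1983). Estimating the stable index $\alpha$ in order to measure tail thickness: a critique. \emph{Ann. Statist.} \textbf{11}, 1019--1031.

\bibitem{Ehrhard} A. Ehrhard (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} \textbf{53}, 281--301.

\bibitem{GK} S.W. Graham and G. Kolesnik (1991). \emph{Van der Corput's Method of Exponential Sums}. Cambridge University Press.

\bibitem{LP} G. Last and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem{LPP} R. Lyons, R. Pemantle and Y. Peres (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Ann. Probab.} \textbf{23}, 1125--1138.

\bibitem{MW} W. Magnus and S. Winkler (1966). \emph{Hill's Equation}. Interscience, New York.

\bibitem{Matsui} M. Matsui (2005). Fisher information matrix of general stable distributions close to the normal distribution. arXiv:math/0502559.

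\bibitem{NS} A.V. Nagaev and S.M. Shkol'nik (1988). Some properties of symmetric stable distributions close to the normal distribution. \emph{Theory Probab. Appl.} \textbf{33}, 139--144.

\bibitem{NZ} J. Niles-Weed and I. Zadik (2020). The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138.

\bibitem{ST} G. Samorodnitsky and M.S. Taqqu (1994). \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, New York.

\bibitem{SLM} J. Stein, S.R.C. Lopes and A.V. Medino (2021). A generalization of the Ornstein-Uhlenbeck process: theoretical results, simulations and parameter estimation. arXiv:2108.06374.

\bibitem{Watson} G.N. Watson (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.

\bibitem{Wilks} S.S. Wilks (1963). Multivariate statistical outliers. \emph{Sankhy\=a Ser. A} \textbf{25}, 407--426.

\end{thebibliography}

\end{document}
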